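\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\def\reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\Pcal{\mathcal P}
\def\Ical{\mathcal I}
\def\Ycal{\mathcal Y}
\def\fb{\bar f}
\def\ones{\mathbf{1}}

\title{Coordinated Trading without Jamming:\\
Trade Counts and Optimal Group Size on DC Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In coordinated trading, groups of electricity market participants propose contingent trades. A system operator (SO), who knows no costs and sets no prices, curtails them to protect the network. Qin, Rajagopal and Varaiya state that trades gaining at least $\epsilon$ bring welfare within $\epsilon$ of the optimum in the limit. We show that their process can jam far from the optimum even when every proposal is a best trade, and that it can require all participants to join one trade.

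We then change the SO's rule: it announces one aggregate constraint and keeps a shrinking safety margin. Assume DC power flow, concave utilities, $L$ lines and $S$ scenarios, and suppose that participants exhaust the permitted trades of gain at least $\epsilon$. However these trades are chosen, the welfare loss falls to $2\epsilon$ within $O(\rho^2(\Delta/\epsilon)^2\log(2LS))$ of them. Here $\Delta$ is the total gain from trade and $\rho$ is a known bound on possible line overloads. If only groups of $S+2$ of the $I$ participants exhaust their trades, the loss falls to $2I\epsilon$, on every network. If all participants adapt freely to the scenario and maximize expected utility, groups of three suffice, with one constraint per scenario and a larger multiple of $\epsilon$. No welfare-monotone feasible process can reduce either group size. For unrestricted groups and sufficiently many lines, the combined number of trades and announced constraints is optimal up to a constant factor, among rules that curtail uniformly and announce constraints of the same form.
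\end{abstract}

\section{Introduction}\label{sec:intro}

Coordinated multilateral trading divides the operation of a power system into two tasks. Participants look for mutually beneficial trades and settle them privately. The system operator (SO) keeps the network safe by scaling down trades that would overload a line and by telling participants which lines are congested. Wu and Varaiya \cite{WV} introduced this design. Qin, Rajagopal and Varaiya \cite{QRV} extended it to contracts that are contingent on an uncertain scenario. The main result of \cite{QRV}, its Theorem~1, says that if participants keep arranging trades that gain at least $\epsilon$, then welfare ends within $\epsilon$ of what a centralized stochastic dispatch achieves.

A market with a closing time needs more than this. The theorem does not bound the number of trades. It also assumes that every group of participants can meet, including the group of all of them, whose negotiation is itself a centralized dispatch. We show that the SO's rule in \cite{QRV} allows neither limitation to be removed, and that a different rule removes both.

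Both difficulties arise where several line limits meet. Near such a point, trades can bounce between two limits and be curtailed ever more severely. At such a point, a trade must respect many limits at once, which can take many participants. Under our rule the SO rounds off these corners, so that participants face a single constraint. It makes the rounding finer each time the market falls quiet. It still collects no cost data, sets no prices and reverses no accepted trade.

\subsection{Contributions and Organization}

We use the DC model with $L$ lines, $S$ scenarios and $I$ participants with concave utilities (Section~\ref{sec:form}). Let $\Delta$ be the total gain from trade. The SO must know a bound $\rho$ on the factor by which participants could overload a line. Section~\ref{sec:trading} defines the new process.

Our main result is Theorem~\ref{thm:main} (Section~\ref{sec:eff}). When all groups exhaust their opportunities, it gives the limiting loss $\epsilon$ claimed in \cite{QRV}. It also gives a loss of at most $2\epsilon$ after $480\rho^2(\Delta/\epsilon)^2\ln(2LS)$ trades, even if an adversary selects the trades. When only groups of $S+2$ participants do so, the limiting loss is at most $I\epsilon$. In particular, three-party trades suffice in a deterministic market, however many lines are congested. They also suffice for every $S$ if all participants are real-time participants, with limiting loss at most $I\min\{S,I^3\}\epsilon$.

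Section~\ref{sec:lower} shows that the group sizes $S+2$ and $3$ are the smallest possible. It also gives a matching lower bound on the combined number of trades and announced constraints, for unrestricted groups and sufficiently many lines. Section~\ref{sec:price} derives approximate equilibrium prices at the end of each stage of the process. Section~\ref{sec:eg} gives the two examples in which the original process fails. Proofs of the general results are in the appendices.

\subsection{Related Literature}

The closest works are \cite{WV} and \cite{QRV}. That bilateral trades can fail on a network with a loop was observed in \cite{WV}. For deterministic radial networks, \cite{QRV} decomposes multilateral trades into bilateral ones. Coalition formation for multilateral trades is modeled in \cite{YPW}. We know of no earlier bound on the number of trades in this design, and of no earlier group size that suffices on all meshed networks.

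Other decentralized designs handle the network through transmission prices \cite{CP}, sensitivity analysis of peer-to-peer transactions \cite{GCV}, or iterative equilibrium computation \cite{BAGO}. Convergence of decentralized trading without power flow constraints is studied in \cite{FR,FGLT}. Centralized auctions for contingent electricity contracts are studied in \cite{Hub}.

Our tools come from optimization. Jamming of feasible direction methods is classical \cite{Wolfe}, as is the remedy of a tolerance that is reduced when progress stops \cite{Zou}. Merging many constraints into one with exponential weights is the basis of the Lagrangian and multiplicative weights algorithms in \cite{PST,GK,AHK}. See also \cite{EKR,ZHM} on constraint aggregation. Our trade count has the form familiar from those algorithms. The additional requirements here are that the SO neither sees the objective nor chooses the step direction, and that every iterate is feasible and better than the last.

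Updates of $r+1$ variables are known to suffice for separable problems with $r$ linear coupling equations \cite{TY,NP}. Applied directly to a power network, this gives groups that grow with the number of lines. We apply the same sparsity principle after aggregation. Our lower bound on communication adapts the random matrix argument of Klein and Young \cite{KY}.

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$ and use $\ones$ for a vector of ones. For an array $p=(p_{i,s})$ indexed by participants and scenarios, $p_i\in\reals^S$ is the plan of participant $i$.

\section{Formulation}\label{sec:form}

\subsection{Network Model}

The network has $N$ buses and $L\ge1$ lines. Under the DC approximation, the feasible nodal injections form the set
\begin{equation}
\Pcal=\{x\in\reals^N:\ Hx\le\fb,\ \ones^\top x=0\}.
\end{equation}
The shift factor matrix $H=(h_{\ell,n})\in\reals^{2L\times N}$ has one row, or \emph{loading vector}, for each direction of each line. All capacities $\fb_\ell$ are positive.

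\subsection{Uncertainty Model}

Trading takes place a day ahead. In real time, one publicly observed scenario $s\in[S]$ occurs, with probability $\Prob(s)>0$.

\subsection{Participant Model}

The set $\Ical$ of participants has size $I$. Participant $i$ is located at bus $n(i)$. She chooses an injection plan in a compact convex set $\Pcal_i\subset\reals^S$ that contains $0$. Her utility before payments is a continuous concave function $U_i$ on $\Pcal_i$. Payments enter utility linearly and cancel within each trade, so we omit them.

This covers both types of participant in \cite{QRV}. For a \emph{real-time (RT) participant}, $\Pcal_i$ is a product of intervals and $U_i(y_i)=\sum_s\Prob(s)\tilde u_{i,s}(y_{i,s})$, with each $\tilde u_{i,s}$ concave. A \emph{day-ahead (DA) participant} must in addition inject the same amount in every scenario. An \emph{RT market} is one that has only RT participants.

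\subsection{Efficiency Benchmark}

The set of balanced plans is
\[
\Ycal=\Big\{y:\ y_i\in\Pcal_i\text{ for all }i,\ \ \sum_i y_i=0\Big\}.
\]
For any array $p$, define its \emph{net} and \emph{gross loadings} by
\[
z_{\ell,s}(p)=\sum_i\frac{h_{\ell,n(i)}\,p_{i,s}}{\fb_\ell},\quad
g_{\ell,s}(p)=\sum_i\frac{|h_{\ell,n(i)}\,p_{i,s}|}{\fb_\ell}.
\]
A plan $y\in\Ycal$ is \emph{feasible} if $z_{\ell,s}(y)\le1$ for all $\ell$ and $s$. Welfare is $U(y)=\sum_iU_i(y_i)$. Let $y^\star$ maximize $U$ over the feasible plans, and put
\[
U^\star=U(y^\star),\qquad \Delta=U^\star-U(0).
\]
The \emph{loss} at $y$ is $U^\star-U(y)$.

An \emph{overload bound} is a number $\rho\ge1$ such that $g_{\ell,s}(y)\le\rho$ for all $y\in\Ycal$ and all $\ell,s$. We assume that the SO knows one. It can be computed from the participants' physical capacities, without cost data.

\section{Trading Process}\label{sec:trading}

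\begin{definition}[Trade]
A trade at a state $y\in\Ycal$ is an array $p$ with $y+p\in\Ycal$. Its participants are those with $p_i\ne0$. Its gain is $\Gamma(p)=U(y+p)-U(y)$. It is $\epsilon$-worthy if $\Gamma(p)\ge\epsilon$.
\end{definition}

A trade is a difference of two points of $\Ycal$, so
\begin{equation}\label{eq:width}
|z_{\ell,s}(p)|\le g_{\ell,s}(p)\le2\rho .
\end{equation}

We call the process of \cite{QRV} the \emph{basic process}. In it, a proposed trade must be a \emph{feasible-direction trade}, meaning that $z_{\ell,s}(p)\le0$ whenever $z_{\ell,s}(y)=1$. The SO then executes $\gamma p$ for the largest $\gamma\in[0,1]$ that keeps the state feasible.

In our process the SO first divides the scenarios into \emph{blocks}. In \emph{pooled mode} there is one block $[S]$, and we put $m=2LS$. In \emph{separate mode} each scenario is a block, and we put $m=2L$. In both modes a block $B$ has $m$ pairs $(\ell,s)$ with $s\in B$, and $\sum_B$ denotes the sum over these pairs.

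The process runs in stages $j=1,2,\dots$. Stage $j$ uses
\begin{equation}\label{eq:par}
\delta=2^{-j},\qquad \beta=\frac{3\ln m}{\delta},\qquad \alpha=\frac{\delta}{6\rho}.
\end{equation}

\begin{definition}[Congestion index]
The congestion index of block $B$ at state $y$ is
\begin{equation}
\Phi_B(y)=\frac1\beta\ln\sum\nolimits_B\exp\big(\beta z_{\ell,s}(y)\big).
\end{equation}
The block is congested if $\Phi_B(y)>1-\delta/3$.
\end{definition}

The index lies between the largest net loading in the block and that loading plus $\delta/3$. The weights
\begin{equation}\label{eq:mu}
\mu_{\ell,s}=\exp\big(\beta z_{\ell,s}(y)-\beta\Phi_B(y)\big),\qquad s\in B,
\end{equation}
satisfy $\sum_B\mu_{\ell,s}=1$. They define an \emph{aggregate loading vector} $w$ and a \emph{margin vector} $e$:
\[
w_{n,s}=\sum_\ell\mu_{\ell,s}\frac{h_{\ell,n}}{\fb_\ell},\qquad
e_{n,s}=\alpha\sum_\ell\mu_{\ell,s}\frac{|h_{\ell,n}|}{\fb_\ell}.
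\]

\begin{definition}[Admissible trade]
A trade $p$ is admissible if every congested block $B$ satisfies
\begin{equation}\label{eq:adm}
\sum_{i}\sum_{s\in B}\big(w_{n(i),s}\,p_{i,s}+e_{n(i),s}\,|p_{i,s}|\big)\le0 .
\end{equation}
Equivalently, $\sum_B\mu_{\ell,s}\big(z_{\ell,s}(p)+\alpha g_{\ell,s}(p)\big)\le0$.
\end{definition}

Thus a trade must relieve one fictitious line by a small fraction of its gross use of the network. A group can test this from the entries of $w$ and $e$ at its own buses. In pooled mode there is at most one such constraint for the whole market.

Given $\epsilon>0$, the \emph{smoothed process} is as follows.
\begin{enumerate}[Step 1.]
\item \emph{Initialization.} Set $y^0=0$, $k=0$ and $j=1$.
\item \emph{Announcement.} The SO publishes \eqref{eq:adm} for each block that is congested at $y^k$.
\item \emph{Trading.} Any group may propose any $\epsilon$-worthy admissible trade $p^k$. If none is proposed, the stage ends: increase $j$ by one and return to Step~2.
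\item \emph{Curtailment.} The SO takes the largest $\gamma^k\in[0,1]$ with $\Phi_B(y^k+\gamma^kp^k)\le1$ for all blocks $B$.
\item \emph{Update.} The group executes $\gamma^kp^k$, so $y^{k+1}=y^k+\gamma^kp^k$. Increase $k$ by one and return to Step~2.
\end{enumerate}

The process may be stopped at any time. The SO uses neither $\epsilon$, nor $\Delta$, nor the scenario probabilities.

\section{Economic Efficiency}\label{sec:eff}

We say that \emph{groups of size $G$ are active} if a stage ends only when no $\epsilon$-worthy admissible trade with at most $G$ participants exists. This does not restrict which available trade is proposed. Larger groups may trade, but need not.

\begin{theorem}[Efficiency]\label{thm:main}
Run the smoothed process in the model of Section~\ref{sec:form}. Suppose that one of the following holds, and define $M$ accordingly.
\begin{enumerate}[(a)]
\item Groups of size $I$ are active, in either mode. Put $M=1$.
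\item Groups of size $S+2$ are active, in pooled mode. Put $M=I$.
\item The market is an RT market and groups of size $3$ are active, in separate mode. Put $M=I\min\{S,I^3\}$.
\end{enumerate}
Then the following hold for every choice of proposals.
\begin{enumerate}[(i)]
\item Every state is feasible, and every executed trade strictly increases welfare.
\item Each stage $j$ ends after finitely many trades, with loss at most $M\epsilon+2^{-j}\Delta$. The limiting loss is therefore at most $M\epsilon$.
\item For every $\eta\in(0,M\epsilon]$, the loss is at most $M\epsilon+\eta$ after at most
\begin{equation}\label{eq:count}
480\,M\rho^2\,(\Delta/\eta)^2\ln m
\end{equation}
trades.
\end{enumerate}
\end{theorem}

Case (a) gives the conclusion of \cite[Theorem~1]{QRV} for the smoothed process, together with a rate. Cases (b) and (c) replace its assumption on all groups by an assumption on groups whose size does not depend on the network. No smoothness or strong concavity is needed. In case (c), the bounds stop growing with $S$ once $S\ge I^3$.

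\begin{remark}[Accuracy]
A target loss $2\eta$ is reached within \eqref{eq:count} trades by taking $\epsilon=\eta/M$. If stage $j$ uses its own threshold $\epsilon_j>0$, the same proof gives (ii) with loss at most $M\epsilon_j+2^{-j}\Delta$. Welfare then converges to $U^\star$ whenever $\epsilon_j\to0$.
\end{remark}

\begin{remark}[The factor $I$]
A loss of order $I\epsilon$ cannot be avoided in case (b). Take $S=1$, and place $I/2$ costless generators and $I/2$ loads at one bus. Give each unit capacity, and let the loads value power at $\epsilon/2$ per unit. No three participants have an $\epsilon$-worthy trade at $0$, yet $\Delta=I\epsilon/4$.
\end{remark}

\begin{remark}[Parties per scenario]\label{rk:four}
Suppose every participant is of DA or RT type. Then case (b) holds with $M=SI$ under a weaker assumption. Participants need only exhaust the trades that have at most $S+2$ participants and change at most \emph{four} injections in each scenario. See Appendix~\ref{app:main}.
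\end{remark}

\begin{remark}[Initial state]
The proof also applies to any $y^0\in\Ycal$ whose net loadings are at most $5/6$, since then $\Phi_B(y^0)\le1$ in stage~1. One replaces $\Delta$ by $U^\star-\min\{U(0),U(y^0)\}$.
\end{remark}

\section{Limits of Coordination}\label{sec:lower}

Without an outside subsidy, a group will not accept a trade that lowers its total utility. The next result therefore applies to any rule for the SO under which each trade must be acceptable by itself and keep the state feasible.

\begin{theorem}[Group size]\label{thm:size}
For every $S\ge1$ and $R>0$ there is a three-bus market with $S$ scenarios, DA and RT participants, linear utilities, $U(0)=0$ and $U^\star\ge R+1$ that has the following property. Consider any sequence of feasible states that starts at $0$, never decreases welfare, and changes the plans of at most $S+1$ participants per step. Then welfare never exceeds $1$ along the sequence. There is also such an RT market with $2$ in place of $S+1$.
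\end{theorem}

We turn to the number of trades. An SO that publishes every line constraint never has to curtail, so a meaningful lower bound must count announcements too. Take $S=1$. A \emph{coordination rule} starts at $y^0=0$. Before trade $k$, it imposes some number $C_k$ of constraints of the form
\begin{equation}\label{eq:gen}
\sum_i\big(w_ip_i+e_i|p_i|\big)\le t,
\end{equation}
with arbitrary real coefficients. Here $C_k$ counts all constraints in force for that trade. The rule then scales the proposed trade by any $\gamma^k\in[0,1]$ that keeps the state feasible. It may use the whole history and may know all utilities. The basic and smoothed processes both have this form.

\begin{theorem}[Communication]\label{thm:lower}
Let $\rho\ge2$, $0<\eta\le1/16$ and $L\ge(\rho/\eta)^{12}$. There is a single-scenario market on a DC network with at most $L$ lines, with linear utilities, overload bound $\rho$ and $\Delta=1$, that has the following property. Under every coordination rule, participants can always propose a trade of maximum gain among those allowed, in such a way that $U^\star-U(y^K)\le\eta$ implies
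\begin{equation}
\sum_{k<K}(C_k+1)\ \ge\ 2^{-16}\,\frac{\rho^2\ln L}{\eta^2}.
\end{equation}
\end{theorem}

On the same market, Theorem~\ref{thm:main}(a) with $\epsilon=\eta/2$ reaches loss $\eta$ with $C_k\le1$ and $K\le1920\rho^2\ln(2L)/\eta^2$. In this range of parameters, the joint dependence on $\rho$, $L$ and $\eta$ is therefore optimal up to an absolute constant.

\section{Price Discovery}\label{sec:price}

The aggregate loading vector determines approximate locational prices, up to one energy price per scenario and one common scale factor.

Fix prices $\lambda\in\reals^{N\times S}$. As in the Arrow--Debreu economy of \cite{QRV}, participant $i$ earns $U_i(y_i)+\sum_s\lambda_{n(i),s}y_{i,s}$ from a plan $y_i\in\Pcal_i$. A network firm earns $-\sum_{n,s}\lambda_{n,s}x_{n,s}$ from nodal injections $x$ that lie in $\Pcal$ in each scenario. At a feasible state $y$, let the firm carry the nodal injections induced by $y$. The \emph{regret} of an agent is the largest amount it could earn minus what it does earn. The state and prices form an Arrow--Debreu equilibrium exactly when all regrets vanish.

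\begin{lemma}[Price discovery]\label{lm:price}
Assume case (a) or (b) of Theorem~\ref{thm:main}, in pooled mode. Let $y$ be the state at the end of stage $j$. Let $w$ be the vector announced at $y$ in that stage, or $w=0$ if there is none. Then there are $\pi\in\reals^S$ and $\nu\ge0$ such that, at the prices $\lambda_{n,s}=\pi_s-\nu w_{n,s}$, the sum of all regrets is at most
\[
M\epsilon+2^{1-j}(\Delta+M\epsilon).
\]
\end{lemma}

\section{Examples}\label{sec:eg}

Two examples show that Theorem~\ref{thm:main} fails for the basic process, so that some change in the SO's rule is necessary.

\begin{proposition}[Jamming]\label{prop:jam}
For every $R\ge7$ there is an RT market with one line, two participants, three scenarios, $U(0)=0$ and $U^\star=1$ in which the basic process has an infinite run with the following properties. Every proposal has maximum gain among all trades, that gain exceeds $1/2$, and $U(y^k)\le3/R$ for all $k$.
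\end{proposition}

\begin{IEEEproof}
A line of capacity $1$ joins a costless generator to a load. The scenarios are equally likely, and both participants have capacities $(R,R,1)$ in them. The load values power at $0$ in scenarios 1 and 2, and at $3$ per unit in scenario 3. Identify a state with the transfers $x\in[0,R]^2\times[0,1]$. Then $U=x_3$ and $U^\star=1$.

Start at $0$. Let trade $k$ propose a move to $(R,0,1)$ when $k$ is even, and to $(0,R,1)$ when $k$ is odd. Its gain is $1-x_3^k$, the maximum possible. We have $\gamma^0=1/R$ and $x^1=(1,0,1/R)$.

Suppose $k$ is odd and $x^k=(1,1-\sigma,x_3^k)$, with $0<\sigma\le1$ and $x^k_3<1$. The line binds only in scenario 1, where the proposal lowers the flow. So the proposal is a feasible-direction trade. It is curtailed in scenario 2, with
\[
\gamma^k=\frac{\sigma}{R-1+\sigma}.
\]
The next state is $(1-\gamma^k,1,x_3^{k+1})$, with $x_3^{k+1}<1$. Even steps are symmetric. By induction, $\gamma^1=1/R$ and $0<\gamma^{k+1}\le\gamma^k/2$ for $k\ge1$. Hence $x_3^k\le\sum_\kappa\gamma^\kappa\le3/R<1/2$ for all $k$.
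\end{IEEEproof}

\begin{remark}[Relation to the earlier theorem]
For $\epsilon\le1/2$, this run contradicts \cite[Lemma~3]{QRV}, from which Theorem~1 of that paper is deduced. The algorithmic map used there is not closed, because $\gamma^k$ can tend to $0$. The run also contradicts that theorem if its first hypothesis is read as in its proof, namely that trading continues while an $\epsilon$-worthy feasible-direction trade exists. One could instead require that each individual trade that remains available is eventually arranged. This excludes the infinite run but none of its finite initial parts, so it still gives no bound on the number of trades. Random group formation does not help, as only one group can trade.
\end{remark}

\begin{proposition}[Large groups]\label{prop:large}
For every $d\ge2$ and $R>0$ there is a single-scenario market with $d+2$ participants and $U^\star\ge d+R/2$ in which the following happens. After $d$ bilateral trades of gain $1$, the basic process reaches a state of welfare $d$. At that state, every feasible-direction trade of positive gain involves all participants.
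\end{proposition}

\begin{IEEEproof}
Generators $1,\dots,d$ are costless and have capacity $R+1$. Generator $0$ has marginal cost $d+1/2$ and capacity $R$. One load can absorb all output and values it at $1$ per unit. In terms of the outputs,
\[
U=\sum_{i=1}^dx_i-(d-\tfrac12)x_0 .
\]
By Lemma~\ref{lm:real} in Appendix~\ref{app:real}, there is a network whose only effective limits are $|x_i-x_0|\le1$, $i\in[d]$. Running all generators at capacity is feasible and yields $d+R/2$.

Let generators $1,\dots,d$ in turn sell one unit to the load. Each sale is a feasible-direction trade and is accepted in full. At the resulting state, a feasible-direction trade has $p_0\ge0$ and $p_i\le p_0$ for $i\in[d]$. If $p_i\le0$ for some $i\in[d]$, its gain is at most $(d-1)p_0-(d-\frac12)p_0\le0$. A positive gain therefore requires every output to rise, and with it the load.
\end{IEEEproof}

\section{Concluding remarks and open questions}

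In the DC model, an SO that only announces constraints and curtails trades can ensure approximate efficiency after a bounded number of trades. The size of the groups that must be able to meet depends on the number of scenarios and not on the network. Several questions remain.
\begin{itemize}
\item \emph{Sharper counts.} Theorem~\ref{thm:lower} concerns unrestricted groups and large networks. We do not know the best dependence of \eqref{eq:count} on $M$, or the best rate on a fixed network.
\item \emph{AC power flow.} The proofs use lossless balance and linear line limits. It is open what survives under the AC equations.
\item \emph{Strategic delay.} Participants may choose among worthy trades for any reason, but we assume that they do not withhold such trades to force the next stage.
\end{itemize}

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We show that an admissible trade to a nearly optimal plan always exists, that admissible trades are never curtailed too much, and that small groups can realize a fixed share of any admissible gain. In the lemmas, the stage and the state $y\in\Ycal$ are fixed.

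\begin{lemma}\label{lm:target}
Let $y'\in\Ycal$ satisfy $\sum_B\mu_{\ell,s}z_{\ell,s}(y')\le1-\delta$ for every congested block $B$. Then $y'-y$ is admissible. In particular, $(1-\delta)y^\star-y$ is admissible.
\end{lemma}

\begin{IEEEproof}
Let $B$ be congested. A distribution on $m$ points has entropy at most $\ln m$. So \eqref{eq:mu} gives
\begin{align*}
\sum\nolimits_B\mu_{\ell,s}z_{\ell,s}(y)
&=\Phi_B(y)+\frac1\beta\sum\nolimits_B\mu_{\ell,s}\ln\mu_{\ell,s}\\
&\ge\Phi_B(y)-\frac\delta3>1-\frac{2\delta}3 .
\end{align*}
Thus $p=y'-y$ has $\sum_B\mu_{\ell,s}z_{\ell,s}(p)<-\delta/3$. By \eqref{eq:width}, $\alpha g_{\ell,s}(p)\le2\alpha\rho=\delta/3$. This proves \eqref{eq:adm}.

For the last claim, $(1-\delta)y^\star\in\Ycal$ because $\Ycal$ is convex and contains $0$. Its net loadings are at most $1-\delta$.
\end{IEEEproof}

\begin{lemma}\label{lm:step}
Suppose $\Phi_B(y)\le1$ for all $B$. Then every admissible trade $p$ receives a curtailment factor of at least
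\[
\underline\gamma=\frac{\alpha}{2\beta\rho}=\frac{\delta^2}{36\rho^2\ln m}.
\]
\end{lemma}

\begin{IEEEproof}
Since $\delta\le1/2$, $\rho\ge1$ and $m\ge2$, we have $\underline\gamma<1$ and $2\rho\underline\gamma\le\delta/3$. It suffices to show that $\Phi_B(y+\underline\gamma p)\le1$ for each $B$.

By \eqref{eq:width}, the step $\underline\gamma p$ raises each net loading by at most $\delta/3$. It therefore raises $\Phi_B$ by at most $\delta/3$. This settles the blocks that are not congested.

Let $B$ be congested, and put $u_{\ell,s}=\beta\underline\gamma z_{\ell,s}(p)$. Then
\[
|u_{\ell,s}|\le\beta\underline\gamma g_{\ell,s}(p)\le\alpha\le1,
\]
so $u_{\ell,s}^2\le\alpha\beta\underline\gamma g_{\ell,s}(p)$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$,
\begin{align*}
&\exp\big(\beta\Phi_B(y+\underline\gamma p)-\beta\Phi_B(y)\big)
=\sum\nolimits_B\mu_{\ell,s}\exp(u_{\ell,s})\\
&\qquad\le1+\beta\underline\gamma\sum\nolimits_B\mu_{\ell,s}\big(z_{\ell,s}(p)+\alpha g_{\ell,s}(p)\big)\le1 .
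\end{align*}
Hence $\Phi_B(y+\underline\gamma p)\le\Phi_B(y)\le1$.
\end{IEEEproof}

\begin{lemma}\label{lm:small}
Let $v$ be an admissible trade that vanishes in all scenarios outside one block $B$. Then there is an admissible trade $p$ that vanishes outside $B$, has at most $|B|+2$ participants, and satisfies $\Gamma(p)\ge\Gamma(v)/I$.
\end{lemma}

\begin{IEEEproof}
Put $a_i=U_i(y_i+v_i)-U_i(y_i)$. If $B$ is congested, let $c_i$ be the contribution of $v_i$ to the left side of \eqref{eq:adm}. Otherwise let $c_i=0$. Consider the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_it_ia_i\\
\text{subject to}\quad&\textstyle\sum_it_iv_{i,s}=0,\quad s\in B,\\
&\textstyle\sum_it_ic_i\le0,\quad \sum_it_i=1,\quad t\ge0 .
\end{aligned}
\end{equation}
Its feasible set is a polytope. It contains $\ones/I$, which has value $\Gamma(v)/I$. There are $|B|+2$ constraints besides $t\ge0$, so an optimal vertex $t$ has at most $|B|+2$ nonzero entries.

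Set $p_i=t_iv_i$. Since $t_i\in[0,1]$, convexity gives $y_i+p_i\in\Pcal_i$. Concavity gives $U_i(y_i+p_i)-U_i(y_i)\ge t_ia_i$. The array $p$ is balanced, so it is a trade with gain at least $\Gamma(v)/I$. If $B$ is congested, the left side of \eqref{eq:adm} for $p$ is $\sum_it_ic_i\le0$. For every other block it is $0$.
\end{IEEEproof}

\begin{lemma}\label{lm:quiet}
In each case of Theorem~\ref{thm:main}, every admissible trade at the end of a stage has gain less than $M\epsilon$.
\end{lemma}

\begin{IEEEproof}
In case (a) this is the assumption. In case (b) it follows from Lemma~\ref{lm:small} with $B=[S]$.

In case (c), suppose that $v$ is admissible and $\Gamma(v)\ge M\epsilon$. Let $v^{(s)}$ equal $v$ in scenario $s$ and $0$ elsewhere. In an RT market in separate mode, the local constraints, balance and admissibility are all imposed scenario by scenario, and gains add over scenarios. So each $v^{(s)}$ is an admissible trade, and $\sum_s\Gamma(v^{(s)})=\Gamma(v)$.

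Apply Lemma~\ref{lm:small} to each $v^{(s)}$ of positive gain. This yields admissible trades in distinct scenarios, each with at most three participants. Their total gain is at least $\Gamma(v)/I$. Sort them into classes by their set of participants. There are at most $\min\{S,I^3\}$ classes. The sum of the trades in a class is an admissible trade with at most three participants, and its gain is the sum of their gains. One such sum gains at least $\Gamma(v)/M\ge\epsilon$. So the stage could not have ended.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{(i)} We claim that $y\in\Ycal$ and $\Phi_B(y)\le1$ hold throughout. Initially $\Phi_B(0)=\delta/3$. Steps 4 and 5 preserve both properties, the first by convexity. A change of stage increases $\beta$. This cannot increase $\Phi_B(y)$, which is the logarithm of the $\beta$-norm of the vector $(\exp z_{\ell,s}(y))$. The claim follows.

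Since $z_{\ell,s}(y)\le\Phi_B(y)$ for $s\in B$, every state is feasible. By concavity and Lemma~\ref{lm:step}, a trade in stage $j$ raises welfare by at least
\begin{equation}\label{eq:gain}
\gamma^k\,\Gamma(p^k)\ge\frac{4^{-j}\epsilon}{36\rho^2\ln m}>0 .
\end{equation}

\emph{(ii)} Welfare is at most $U^\star$, so each stage is finite by \eqref{eq:gain}. Let $y$ be the last state of stage $j$. Lemmas~\ref{lm:target} and~\ref{lm:quiet} and concavity give
\[
U(y)+M\epsilon>U\big((1-\delta)y^\star\big)\ge U^\star-\delta\Delta .
\]

\emph{(iii)} The loss at the start of stage $j$ is at most $M\epsilon+2^{1-j}\Delta$. For $j\ge2$ this is (ii), and for $j=1$ the loss is $\Delta$. By \eqref{eq:gain}, stage $j$ has at most
\[
36\rho^2\big(4^jM+2^{j+1}\Delta/\epsilon\big)\ln m
\]
trades.

If $\eta\ge\Delta$, no trade is needed. Otherwise let $J\ge1$ be the least integer with $2^{-J}\Delta\le\eta$, so that $2^J<2\Delta/\eta$. After stage $J$ the loss is at most $M\epsilon+\eta$. The number of trades in stages $1,\dots,J$ is at most
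\begin{align*}
&36\rho^2\Big(\frac43\,4^JM+4\cdot2^J\frac\Delta\epsilon\Big)\ln m\\
&\qquad\le36\rho^2\Big(\frac{16M\Delta^2}{3\eta^2}+\frac{8\Delta^2}{\epsilon\eta}\Big)\ln m .
\end{align*}
Since $1/\epsilon\le M/\eta$ and $36(16/3+8)=480$, this is at most \eqref{eq:count}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Remark~\ref{rk:four}]
In Lemma~\ref{lm:small}, treat each RT participant as $S$ participants, one per scenario. This changes neither the trades, nor their gains, nor admissibility. Program \eqref{eq:lp} now has at most $SI$ variables, so its value is at least $\Gamma(v)/(SI)$ when $\Gamma(v)\ge0$.

At a vertex, the columns in $\reals^{S+2}$ of the nonzero variables are linearly independent. Consider those variables that change an injection in scenario $s$. The first $S$ entries of each of their columns form a multiple of $\ones$ or of the $s$th unit vector. These columns lie in a space of dimension at most four, so there are at most four of them. Hence Lemma~\ref{lm:quiet} holds with $M=SI$, and the rest of the proof is unchanged.
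\end{IEEEproof}

\section{Proof of Theorem \ref{thm:size}}

Take buses $0,1,2$, with reactances $1$, $2$ and $1$ on the lines $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$. Suppose $a$ is injected at bus 1, $b$ is injected at bus 2, and $a+b$ is withdrawn at bus 0. Then the flow from bus 1 to bus 2 is $(a-2b)/4$. Give this line capacity $1/4$, and give the other two capacities that never bind. The network constraint is $|a-2b|\le1$.

Bus 1 has a costless DA generator of capacity $2R+1$. Bus 2 has a DA generator of capacity $R$ and marginal cost $2$. Bus 0 has $S$ RT loads. Load $s$ can consume only in scenario $s$, where it takes up to $3R+1$ units and values each at $1$. A balanced plan is determined by $(a,b)$, and $U=a-b$. The plan $(2R+1,R)$ is feasible, so $U^\star\ge R+1$.

Consider a step from $b=0$ to $b>0$ that does not decrease welfare. It must increase $a$, and hence also $a+b$. It therefore changes the plans of both generators and of all $S$ loads. With at most $S+1$ participants per step, $b$ stays at $0$, and so $U=a\le1$.

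For the RT market, make both generators RT and merge the loads into one participant. Then $U=\E[a_s-b_s]$. Consider a step away from $b\equiv0$ that does not decrease welfare. It increases $\E[b_s]$, hence $\E[a_s]$, and hence expected consumption. So it involves all three participants. With two participants per step, $b\equiv0$ persists and $U\le1$. \hfill\IEEEQED

\section{Networks with prescribed limits}\label{app:real}

The following lemma lets us specify a DC network by listing its effective constraints. It uses Kron reduction, that is, elimination of the buses without injection \cite{DB}.

\begin{lemma}\label{lm:real}
Let $T\ge2$ and $c_1,\dots,c_r\in\reals^T$. There is a connected DC network with positive susceptances, $T$ terminal buses and $\binom T2+r(2T+1)$ lines, of which $r$ are designated, with the following property. For every balanced injection $x\in\reals^T$ at the terminals, the flow on the $\ell$th designated line divided by its capacity is $c_\ell^\top x$.
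\end{lemma}

We always give the other lines capacities so large that their gross loadings are below $1$ on $\Ycal$.

\begin{IEEEproof}
Since $x$ is balanced, we may assume $\ones^\top c_\ell=0$. Choose $t>0$ so small that every $u_\ell=\ones/T+tc_\ell$ is positive. The entries of $u_\ell$ sum to $1$.

Let $\tau>0$. For each $\ell$, add two buses $a_\ell$ and $b_\ell$. Join $a_\ell$ to terminal $i$ with susceptance $\tau u_{\ell,i}$. Join $b_\ell$ to each terminal with susceptance $\tau/T$. Join $a_\ell$ to $b_\ell$ by a designated line of susceptance $\tau$.

Eliminate the added buses from the Laplacian of these lines. The Schur complement is $\tau\Lambda$, where $\Lambda$ is symmetric, has zero row sums and does not depend on $\tau$. Now join each pair of terminals $i\ne i'$ with susceptance $1+\tau\Lambda_{i,i'}$, which is positive for small $\tau$. The reduced Laplacian of the whole network has zero row sums and all off-diagonal entries equal to $-1$. So the terminal phase angles are $\theta=x/T$, up to a common constant.

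Flow conservation at $a_\ell$ and $b_\ell$ reads
\[
2\theta_{a_\ell}-\theta_{b_\ell}=u_\ell^\top\theta,\qquad
2\theta_{b_\ell}-\theta_{a_\ell}=\ones^\top\theta/T .
\]
Subtracting gives $3(\theta_{a_\ell}-\theta_{b_\ell})=tc_\ell^\top\theta$. The designated line therefore carries $\frac{\tau t}{3T}c_\ell^\top x$. Give it capacity $\frac{\tau t}{3T}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}

Following the strategy of \cite{KY}, we build a market in which every nearly efficient dispatch uses many generators, while each trade starts only a few.

\begin{lemma}\label{lm:matrix}
Let $b,D\ge1$ be integers, and put $d=512bD$ and $r=16^Dd^2$. There is a matrix $A\in[-2,2]^{r\times d}$ with $A\ones=0$ such that
\[
\max_\ell(Ax)_\ell\ge\frac{\|x\|_1}{4\sqrt b}
\]
for every $x\ge0$ with at most $bD$ nonzero entries.
\end{lemma}

\begin{IEEEproof}
By homogeneity, it suffices to treat the set $X$ of such vectors with $\|x\|_1=1$. Let $\xi$ be uniform on $\{-1,1\}^d$, and let $\bar\xi$ be the mean of its entries.

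Fix $x\in X$. Write $x=\sum_{c=1}^Dx^{(c)}$, where the $x^{(c)}$ have disjoint supports of size at most $b$. The variable $Z=\xi^\top x^{(c)}$ is symmetric, with $\E Z^2=\|x^{(c)}\|_2^2$ and $\E Z^4\le3(\E Z^2)^2$. If $x^{(c)}\neq0$, the Paley--Zygmund inequality gives
\[
\Prob\big(Z^2\ge\tfrac14\E Z^2\big)\ge\Big(\frac34\Big)^2\frac{(\E Z^2)^2}{\E Z^4}\ge\frac3{16}.
\]
So with probability at least $3/32>1/11$,
\[
Z\ge\frac{\|x^{(c)}\|_2}2\ge\frac{\|x^{(c)}\|_1}{2\sqrt b}.
\]
This also holds if $x^{(c)}=0$. By independence, $\xi^\top x\ge1/(2\sqrt b)$ with probability at least $11^{-D}$.

Hoeffding's inequality gives
\[
\Prob\Big(\bar\xi>\frac1{8\sqrt b}\Big)\le\exp\Big(-\frac{d}{128b}\Big)=\exp(-4D)\le54^{-D}.
\]
Also $11^{-D}-54^{-D}\ge16^{-D}$, because $1/16+1/54<1/11$. Hence
\[
\Prob\Big((\xi-\bar\xi\ones)^\top x\ge\frac3{8\sqrt b}\Big)\ge16^{-D}.
\]

Let the rows of $A$ be $r$ independent copies of $\xi-\bar\xi\ones$. They have zero sums and entries in $[-2,2]$. Put $q=d^2-1$, and let $X_0$ consist of the vectors in $X$ whose entries are multiples of $1/q$. Then $|X_0|\le d^{2d}<\exp(d^2)$. For a fixed $x\in X_0$, the probability that $\max_\ell(Ax)_\ell<3/(8\sqrt b)$ is at most $(1-16^{-D})^r\le\exp(-d^2)$. So some $A$ satisfies $\max_\ell(Ax)_\ell\ge3/(8\sqrt b)$ on all of $X_0$.

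Any $x\in X$ can be moved into $X_0$ by rounding its nonzero entries up or down while preserving their sum. This changes each $(Ax)_\ell$ by at most $2bD/q\le1/(8\sqrt b)$, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
b=\Big\lfloor\Big(\frac{\rho}{32\eta}\Big)^2\Big\rfloor,\qquad
D=\Big\lfloor\frac{\log_2L}{14}\Big\rfloor .
\]
Since $\rho/\eta\ge32$, both are at least $1$. So $b\ge2^{-11}\rho^2/\eta^2$ and $D\ge(\log_2L)/28\ge2^{-5}\ln L$, which gives
\begin{equation}\label{eq:bD}
bD\ge2^{-16}\rho^2\eta^{-2}\ln L .
\end{equation}
Take $d$, $r$ and $A$ from Lemma~\ref{lm:matrix}.

\emph{The market.} There are $d$ costless generators of capacity $1$. There is one load, with maximum demand $1$ and unit value. Each participant has its own bus. A balanced plan is a vector of outputs $x\ge0$ with $\ones^\top x\le1$, and $U=\ones^\top x$. Use Lemma~\ref{lm:real} with $T=d+1$ to impose
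\begin{equation}\label{eq:hard}
\Big|\ones^\top x+\frac\rho4(Ax)_\ell\Big|\le1,\qquad\ell\in[r].
\end{equation}
With the load's bus as reference, every gross loading on $\Ycal$ is at most $1+\rho/2\le\rho$. The plan $x=\ones/d$ is feasible, so $U^\star=\Delta=1$.

We have $D^3\le8^D$ and $b^3\le2^{-30}(\rho/\eta)^6$. The number of lines is therefore at most
\begin{align*}
d^2+r(2d+3)&\le4dr=2^{29}b^3D^3\,16^D\\
&\le(\rho/\eta)^6\,2^{7D}\le\sqrt L\sqrt L=L .
\end{align*}

\emph{Sparse plans are inefficient.} Suppose a feasible $x$ has at most $bD$ nonzero entries. Lemma~\ref{lm:matrix} and \eqref{eq:hard} give $\|x\|_1\big(1+\rho/(16\sqrt b)\big)\le1$. Since $\rho/(16\sqrt b)\ge2\eta$,
\[
U=\|x\|_1\le\frac1{1+2\eta}<1-\eta .
\]

\emph{Each trade starts few generators.} At state $y^k$, take a trade $p$ of maximum gain subject to the $C_k$ constraints. One exists by compactness whenever any trade is allowed. Let $\Ical_0$ be the set of generators with zero output at $y^k$.

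For $i\in\Ical_0$ we have $p_i\ge0$. These components therefore enter the $C_k$ constraints \eqref{eq:gen} and the balance equation only through $C_k+1$ linear forms. By Carath\'eodory's theorem for cones, we can replace them by nonnegative numbers, at most $C_k+1$ of them nonzero, without changing any of these forms. Their sum is unchanged and is at most $1$, so generator capacities are respected. The load's component, and hence the gain, is unchanged. Let the participants propose this trade.

Whatever $\gamma^k$ is, at most $C_k+1$ idle generators start to produce. So $y^K$ has at most $\sum_{k<K}(C_k+1)$ nonzero outputs. If its loss is at most $\eta$, this sum exceeds $bD$. Now apply \eqref{eq:bD}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lm:price}}

Write $w(y')=\sum_{i,s}w_{n(i),s}\,y'_{i,s}$. By Lemma~\ref{lm:target}, $y'-y$ is admissible for every $y'\in\Ycal$ with $w(y')\le1-\delta$. Lemma~\ref{lm:quiet} and compactness then give
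\begin{equation}\label{eq:relax}
\max\{U(y'):y'\in\Ycal,\ w(y')\le1-\delta\}<U(y)+M\epsilon .
\end{equation}

For $y'\in\prod_i\Pcal_i$, $\pi\in\reals^S$ and $\nu\ge0$, let
\[
F(y';\pi,\nu)=U(y')+\pi^\top\sum_iy'_i+\nu\big(1-\delta-w(y')\big).
\]
This function is continuous, concave in $y'$ on a compact convex set, and affine in $(\pi,\nu)$. By the minimax theorem \cite{Sion}, $\inf_{\pi,\nu}\max_{y'}F=\max_{y'}\inf_{\pi,\nu}F$. The latter is the left side of \eqref{eq:relax}. As that inequality is strict, some $(\pi,\nu)$ satisfies
\begin{equation}\label{eq:dual}
\max_{y'}F(y';\pi,\nu)\le U(y)+M\epsilon .
\end{equation}

Use the prices $\lambda_{n,s}=\pi_s-\nu w_{n,s}$. By \eqref{eq:dual}, the participants' largest earnings sum to at most $U(y)+M\epsilon-\nu(1-\delta)$. From feasible injections $x$, the network firm earns $\nu\sum_{n,s}w_{n,s}x_{n,s}\le\nu$. At $y$ all payments cancel, so actual earnings sum to $U(y)$. The total regret is thus at most $M\epsilon+\nu\delta$.

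Finally, taking $y'=0$ in \eqref{eq:dual} gives $\nu(1-\delta)\le\Delta+M\epsilon$. Since $\delta=2^{-j}\le1/2$, we get $\nu\delta\le2^{1-j}(\Delta+M\epsilon)$. \hfill\IEEEQED

\end{document}
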